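# Low-rank Tensor Bandits Before Completion: Sharp Bayes Regret at Short Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

In a low-rank tensor bandit, the arms are the entries of an order-$d$ tensor of dimension $p$ and rank $r$. The regret bounds known for this model become useful only when the horizon $n$ is long enough to estimate the tensor. We ask how much can be earned before that. For Gaussian factors, with $p$ and $n$ polynomial in $r$, we prove that the best expected reward per round is $(1+o(1))\sqrt{2\log N}$ for an explicit $N$. This gives the short-horizon Bayes regret with its leading constant. For a Gaussian core, low rank is worth nothing to first order until $n=r^2$. After that, $N$ grows faster than $n$, and it jumps by a polynomial factor as $n$ crosses each of $r^3,\dots,r^d$. For a diagonal core, the gain starts at $n=r^{d/(d-1)}$ and has no jumps. The impossibility results cover all adaptive policies, even with noiseless rewards. The matching policies explore non-adaptively under unit noise.

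## 1 Introduction

A marketer who picks a user segment, an offer and a channel is picking one entry of a reward tensor. Zhou, Hao, Wen, Zhang and Sun (2020) modeled this as a bandit problem whose mean rewards have low Tucker rank, with short campaigns and cold starts among their motivations. However, their `tensor elimination` and `tensor epoch-greedy` begin with about $r^{(d-2)/2}p^{d/2}$ uniform pulls, and their Bayes regret bound is informative only when $n$ exceeds $p^d$. The tensor itself has about $pr+r^d$ parameters, and a campaign may end long before that many rounds.

What is low rank worth to a learner who will never be able to complete the tensor? We answer this for a Gaussian prior on the factor rows, of the kind Zhou et al. use for ensemble sampling. Scale the entries to have variance one. Testing arms one by one then earns about $\sqrt{2\log n}$ per round, whereas the best arm pays about $\sqrt{2\log p^d}$. We show that an optimal learner earns about $\sqrt{2\log N}$, as if it had tested $N$ arms. With a Gaussian core and $\bar m=\min(p,n/r)$,

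$$
N=\begin{cases} n, & n\le r^2,\\ \bar m^{k}\,n/r^k, & r^k\ll n\ll r^{k+1},\quad 2\le k<d,\\ \bar m^{d}, & n\gg r^d,\end{cases}
$$

where $\ll$ denotes a polynomial gap. With a diagonal core, the type used in the simulations of Zhou et al., $N=\min\{p^d,\max(n,\bar m^d)\}$. Table 1 gives an example.

| Policy | $\alpha\le\frac32$ | $\frac32<\alpha\le2$ | $2<\alpha<3$ | $3<\alpha<\frac72$ |
|---|---|---|---|---|
| `tensor elimination`, `tensor epoch-greedy` | 0 | 0 | 0 | 0 |
| Testing arms one by one | $\alpha$ | $\alpha$ | $\alpha$ | $\alpha$ |
| Optimal, Gaussian core | $\alpha$ | $\alpha$ | $3\alpha-4$ | 6 |
| Optimal, diagonal core | $\alpha$ | $3\alpha-3$ | $3\alpha-3$ | 6 |

*Table 1: The value $\gamma$ for which the reward per round is $(\sqrt\gamma+o(1))\sqrt{2\log r}$, when $d=3$, $p=r^2$ and $n=r^\alpha$. The best arm has $\gamma=6$. The algorithms in the first row are still initializing.*

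The main difficulty is to rule out every adaptive policy, since the joint posterior of the factors and the core has no usable form. We replace it with many Gaussian posteriors, each belonging to an observer who knows everything except one factor row, or everything except the core. We show that every pulled arm is singled out in advance by an observer who still knows almost nothing about its value, and that only about $N$ arms are ever singled out.

Three lines of research are related. The first is low-rank bandits. Later work on matrices and tensors includes Shi et al. (2023), Jedra et al. (2024) and Liu et al. (2026). For tensor entries, Wen et al. (2026) obtain simple regret that scales as the square root of the number of parameters divided by the budget. These results address horizons at which the model can be learned.

The second line is search among too many options, beginning with infinitely many independent arms (Berry et al., 1997). The closest work in aim is Bayati et al. (2022), who bound the regret of running a low-rank bandit on a sampled submatrix at very short horizons. Restricting attention to part of the array is their idea. We determine which part of a tensor to use and prove that no other policy does better. Feige et al. (2020) ask an analogous question about finding cliques with few probes.

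The third line is tensor completion from designed samples (Krishnamurthy and Singh, 2013). Our first algorithm applies a version of the Cross sampling pattern of Zhang (2019) to a thin subtensor. Our second fits a discretized CP model, as in Jain et al. (2017), in an overcomplete regime discussed by Montanari and Sun (2018). Mean-square guarantees do not suffice here, because the reward comes from extremely rare entries. To our knowledge, neither the optimal short-horizon reward nor its jumps were known.

Section 2 fixes notation, Section 3 presents the algorithms and main theorems, and Section 4 treats context modes. The supplement contains all proofs.

## 2 Notation and Tensor Algebra

We write $\circ$, $\otimes$ and $\odot$ for outer, Kronecker and entrywise products, $\times_j$ for mode-$j$ multiplication, and $\mathcal M_j$ for mode-$j$ matricization. The norm $\|\cdot\|$ is Euclidean or spectral. Let
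$$\mathcal X=\mathcal S\times_1U_1\cdots\times_dU_d,$$
where $U_j\in\mathbb R^{p\times r}$ has rows $u_j(i)$. For a tuple $b=(b_j)_{j\in J}$ with $J\subseteq[d]$, put $\phi_b=\bigotimes_{j\in J}u_j(b_j)$. For an arm $a\in[p]^d$, the tuple $a_{-j}$ omits coordinate $j$. With $\psi_j(b)=r^{-1/2}\mathcal M_j(\mathcal S)\phi_b$, we have
$$\mathcal X_a=\langle\mathrm{vec}(\mathcal S),\phi_a\rangle=\langle\sqrt r\,u_j(a_j),\psi_j(a_{-j})\rangle. \tag{1}$$

Limits are taken as $r\to\infty$, and inequalities are asserted for large $r$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $r^{-c}$ for some $c>0$. It holds *with overwhelming probability* (w.o.p.) if this is true for every $c$. Constants and $o(1)$ terms never depend on the policy.

## 3 Tensor Bandits at Short Horizons

In round $t$ the learner pulls $A_t\in[p]^d$ and observes $y_t=\mathcal X_{A_t}+\sigma\xi_t$. The $\xi_t$ are independent standard Gaussians, and $\sigma\in[0,1]$ is known.

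**Assumption 1 (Prior).** The rows $u_j(i)$ are independent $N(0,I_r/r)$ vectors. The core is either *Gaussian*, with independent $N(0,1)$ entries that are independent of the factors, or *diagonal*, with $\mathcal S=r^{(d-1)/2}\sum_{v=1}^re_v\circ\cdots\circ e_v$.

In both cases, every entry of $\mathcal X$ has mean zero and variance one.

**Assumption 2 (Scaling).** The numbers $d\ge3$, $\beta>1$ and $\alpha>0$ are fixed, $p=\lceil r^\beta\rceil$ and $n=\lceil r^\alpha\rceil$.

Put $\mu=\min(\beta,\alpha-1)$. The average reward and the Bayes regret of a policy are
$$V_n=\frac1n\,\mathbb E\sum_{t=1}^n\mathcal X_{A_t},\qquad \mathrm{BR}_n=n\Big(\mathbb E\max_a\mathcal X_a-V_n\Big).$$

**Lemma 1.** *For either core, a deterministic set $\mathbb B$ of $r^{\gamma+o(1)}$ arms, with $\gamma>0$, satisfies*
$$\mathbb E\max_{a\in\mathbb B}\mathcal X_a=(1+o(1))\sqrt{2\gamma\log r}.$$

Each of our policies estimates all entries of a fixed set $\mathbb B$ in $o(n)$ rounds and then commits to the largest estimate. Each has a small parameter $\varepsilon>0$. The learner can add noise, so we describe them for $\sigma=1$. The simplest, `direct search`, takes any $\min(p^d,\lfloor r^{\alpha-\varepsilon}\rfloor)$ arms and averages $\lceil\log^2r\rceil$ pulls of each.

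### 3.1 Signature Cross

Set
$$q=\lceil r^{1/(d-1)+\varepsilon}\rceil,\qquad s=q^{d-1},\qquad \rho=\sqrt{r/s}\le r^{-\varepsilon},\qquad m=\lfloor r^{\mu-d\varepsilon}\rfloor .$$
For an index $i>q$ in mode $j$, pull once each of the $s$ arms with $a_j=i$ and $a_{-j}\in[q]^{d-1}$. The vector of rewards, divided by $\sqrt s$, is the *signature* $z_j(i)$. Inner products of signatures stand in for inner products of the unknown factor rows.

**Algorithm 1: `signature cross`** (for $\alpha>2$)

1. Let $k=\min(\lfloor\alpha\rfloor,d)$. Fix disjoint $\Omega,F\subset[p]\setminus[q]$ with $|\Omega|=s$ and $|F|=m$.
2. If $k<d$, fix $\mathbb L\subset F^{d-k}$ of size $\lfloor r^{\alpha-k-d^2\varepsilon}\rfloor$. If $k=d$, let $\mathbb L$ contain only the empty tuple. Put $\mathbb B=F^k\times\mathbb L$.
3. Record $z_j(i)$ for $j\le k$ and $i\in\Omega\cup F$.
4. Pull every $(l,b)\in\Omega^k\times\mathbb L$ once, obtaining $y(l,b)$.
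5. For the remaining rounds, pull the arm of $\mathbb B$ that maximizes
$$\widehat{\mathcal X}_{(i_1,\dots,i_k,b)}=\sum_{l\in\Omega^k}y(l,b)\prod_{j=1}^k\rho^2\langle z_j(l_j),z_j(i_j)\rangle. \tag{2}$$

A signature costs about $r$ pulls. Once the signatures are known, about $r^k$ further pulls reveal a whole slice of $m^k$ arms. The running time is polynomial in $r$.

### 3.2 Regret Analysis of Signature Cross

Define
$$
\gamma_G=\begin{cases}\alpha,&\alpha<2,\\ k\mu+\alpha-k,&k\le\alpha<k+1,\quad k=2,\dots,d-1,\\ d\mu,&\alpha\ge d.\end{cases}
$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold with the Gaussian core. Let $\gamma=\gamma_G$ and $0<\delta<\gamma$.*

*(a) Every policy, even when $\sigma=0$, satisfies*
$$\mathbb P\Big(\max_{t\le n}\mathcal X_{A_t}>\sqrt{2(\gamma+\delta)\log r}\Big)\le r^{-\delta+o(1)}. \tag{3}$$

*(b) Suppose $\alpha\notin\{3,\dots,d\}$ and $\varepsilon$ is small enough. Then `direct search` for $\alpha\le2$, and Algorithm 1 for $\alpha>2$, attain $V_n\ge\sqrt{2(\gamma-\delta)\log r}$.*

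*Consequently, for $\alpha\notin\{3,\dots,d\}$,*
$$\inf_{\text{policies}}\mathrm{BR}_n=\big(\sqrt{d\beta}-\sqrt\gamma+o(1)\big)\,n\sqrt{2\log r}. \tag{4}$$

**Remark 1.** At $\alpha=k\in\{3,\dots,d\}$, the exponent jumps by $\min(\beta,k-1)-1>0$. Just below this horizon, the learner can afford fewer than $r$ slices of order $k-1$. Just above it, the slices it can afford span all the others along one further mode. At these critical values of $\alpha$, part (a) holds, but we do not determine the optimal constant.

**Remark 2.** The constant in (4) is positive exactly when $\alpha<\max(d,\beta+1)$, that is, when $n$ is polynomially smaller than $pr+r^d$. Part (a) concerns the best arm ever pulled, so it also limits pure exploration and noiseless search for a large entry.

### 3.3 Signature Regression and Regret Analysis

For the diagonal core, structure helps even when $n\ll r^2$. The learner then has fewer than $r$ signatures per mode, so the subtensor they index has full rank in every matricization. We use the signatures in a different way.

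A *candidate* $\theta$ is a guess of the $dqr$ numbers $\sqrt r\,u_j(i)_v$ with $i\le q$, each taken from $r^{-2}\mathbb Z\cap[-\log r,\log r]$. Let $B_j\in\mathbb R^{s\times r}$ have rows $\rho\,\psi_j(b)^\top$ for $b\in[q]^{d-1}$, and let $B_j^\theta$ be the same matrix computed from $\theta$. For a set $F$ of $m$ indices, define
$$\hat u_j^\theta(i)=(B_j^\theta)^\top z_j(i),\qquad \mathcal X_a^\theta=\big\langle\mathcal S,\hat u_1^\theta(a_1)\circ\cdots\circ\hat u_d^\theta(a_d)\big\rangle,\qquad \Sigma_j^\theta=\frac rm\sum_{i\in F}\hat u_j^\theta(i)\hat u_j^\theta(i)^\top .$$
Put $\Gamma_j^\theta=I\odot\Sigma_1^\theta\odot\cdots\odot\Sigma_{j-1}^\theta$ for $j<d$, and $\Gamma_d^\theta=\Sigma_1^\theta\odot\cdots\odot\Sigma_{d-1}^\theta$. Call $\theta$ *admissible* if
$$\max_j\|B_j^\theta\|\le2,\qquad\max_j\|\Gamma_j^\theta\|\le r^\varepsilon,\qquad\max_{a\in F^d}|\mathcal X_a^\theta|\le r^\varepsilon .$$

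**Algorithm 2: `signature regression`** (for $\alpha>d/(d-1)$)

1. Fix disjoint $F,F'\subset[p]\setminus[q]$ of size $m$, and record their signatures in all modes.
2. Pull $n_1=\lfloor r^{\alpha-\varepsilon}\rfloor$ independent uniform arms from $F^d$.
3. Let $\hat\theta$ minimize the squared error of $\mathcal X^\theta$ on these pulls among admissible candidates. If there are none, choose any candidate.
4. For the remaining rounds, pull the maximizer of $\mathcal X^{\hat\theta}$ on $\mathbb B=(F')^d$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with the diagonal core. Let*
$$\gamma=\gamma_D:=\min\{d\beta,\max(\alpha,d(\alpha-1))\},\qquad 0<\delta<\gamma .$$

*(a) Every policy satisfies (3), even when $\sigma=0$.*

*(b) For small enough $\varepsilon$, `direct search` for $\alpha\le d/(d-1)$, and Algorithm 2 otherwise, attain $V_n\ge\sqrt{2(\gamma-\delta)\log r}$.*

*Consequently, (4) holds for every $\alpha>0$.*

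Training on $F$ and searching on $F'$ turns mean-square accuracy into accuracy at every entry, because the error on fresh indices is a Gaussian polynomial. Step 3 is an exhaustive search, and we make no claim of computational efficiency for it.

## 4 Contextual Tensor Bandits

The policies above rely on choosing which indices to study. Suppose instead that the first $d_0$ coordinates of $A_t$ are a context, drawn independently and uniformly from $[p]^{d_0}$, and that the learner chooses the rest. The advertising example of Zhou et al., with a user and a weekday, has $d_0=2$. By Lemma 1, a learner who knew $\mathcal X$ would earn $(1+o(1))\sqrt{2(d-d_0)\log p}$ per round.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with either core, $2\le d_0<d$ and $\alpha<\beta+1$. Then every contextual policy has $V_n\le2/\log r$.*

We do not address the contextual problem for $\alpha\ge\beta+1$.

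---

# Supplementary Materials

Section S.1 proves the theorems and Section S.2 proves the lemmas. Section S.3 states the published facts (F1)–(F4) that we use.

By (F2), $\mathbb E\|\mathcal X\|_\infty^2\le r^{o(1)}$. Cauchy–Schwarz then shows that the failure of a w.h.p. event contributes at most $r^{-c}$ to an expected reward. In particular, (4) follows from parts (a) and (b) and Lemma 1 by letting $\delta\to0$.

## S.1 Proofs of Main Theorems

### S.1.1 Proof of Theorems 1(a) and 2(a)

Put $\eta=(\log r)^{-4}$, $\ell=\lceil re^{-\sqrt{\log r}}\rceil$ and $L=4(\log r)^{2d+4}$.

**Lemma S1.** *For either core, the following event $\mathcal E$ holds w.o.p.*

1. *Every tuple $b$ satisfies $|\|\phi_b\|^2-1|\le\eta$.*
2. *For every $j$ and nonempty $H\subseteq[p]$,*
$$\Big\|\frac1{|H|}\sum_{i\in H}u_j(i)u_j(i)^\top\Big\|\le\frac{\log^2r}{\min(|H|,r)}.$$
3. *For every $j$ and every set of at most $\ell$ distinct tuples $b$, the Gram matrix of the vectors $\psi_j(b)$ is within $\eta$ of the identity in spectral norm.*

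The next lemma limits how many arms can overlap a subspace of given dimension. It is an approximate analogue of bounds on generalized Hamming weights of product codes (Wei and Yang, 1993).

**Lemma S2.** *Assume $\mathcal E$. Let $J\subseteq[d]$ be nonempty, and let $H_j\subseteq[p]$ have size at most $M$ for $j\in J$. Let $Q\succeq0$ have trace at most $\Lambda$, where $\Lambda\ge1$. Then the number of $b\in\prod_{j\in J}H_j$ with $\phi_b^\top Q\phi_b\ge\eta/4$ is at most*
$$L^2\Lambda\,\max(1,M/r)^{\lfloor\log_r(L\Lambda)\rfloor}.$$

We give the policy exact rewards and an independent seed containing its randomization and the noise. This covers every $\sigma$.

**Step 1: Gaussian observers.** An observer $o$ has a hidden standard Gaussian vector $g^o$ and a feature $x_a^o$ for each arm.

- For $o=(j,i)$, take $g^o=\sqrt r\,u_j(i)$ and $x_a^o=\psi_j(a_{-j})\mathbf 1\{a_j=i\}$.
- For the Gaussian core there is also $o=0$, with $g^0=\mathrm{vec}(\mathcal S)$ and $x_a^0=\phi_a$.

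Let $\mathcal F_0^o$ be generated by the seed and all parameters other than $g^o$. Let $\mathcal F_t^o$ include the first $t$ rewards as well. By (1), each $\mathcal X_a$ either equals $\langle x_a^o,g^o\rangle$ or is $\mathcal F_0^o$-measurable. Let $P_t^o$ project onto the span of $x^o_{A_1},\dots,x^o_{A_t}$. Both $A_t$ and $P_t^o$ are $\mathcal F_{t-1}^o$-measurable.

Drop the superscript, and let $w_t$ be a unit vector spanning the range of $P_t-P_{t-1}$, or zero if $P_t=P_{t-1}$. Round $t$ reveals exactly $\langle w_t,g\rangle$. By induction, $(I-P_t)g\sim N(0,I-P_t)$ given $\mathcal F_t$, and $\langle w_t,g\rangle\sim N(0,\|w_t\|^2)$ given $\mathcal F_{t-1}$. This is the usual Gaussian conditioning argument, as in Bolthausen (2014). It follows that
$$\exp\big(\zeta\langle x_a,P_tg\rangle-\zeta^2\|P_tx_a\|^2/2\big)\quad\text{and}\quad 2^{-\mathrm{rank}(P_t)/2}\exp\big(\|P_tg\|^2/4\big)$$
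are martingales of mean one. Take $\zeta=1/(\eta\log r)$. By Markov's inequality, the implications
$$\|P_tx_a\|^2\le\eta\ \Longrightarrow\ \langle x_a,P_tg\rangle\le1/\log r, \tag{S1}$$
$$\mathrm{rank}(P_t)\le\ell\ \Longrightarrow\ \|P_tg\|\le2\sqrt\ell \tag{S2}$$
fail with probabilities at most $e^{-\log^2r/2}$ and $e^{-\ell/2}$. So they hold w.o.p. for all $o,a,t$ together.

**Step 2: Nominations.** A *nomination* of arm $a$ at time $t$, by an observer $o\in\{0,(1,a_1),\dots,(d,a_d)\}$, is an event in $\mathcal F_{t-1}^o$ on which
$$\|x_a^o\|^2\le1+\eta,\qquad\|P^o_{t-1}x_a^o\|^2\le\eta. \tag{S3}$$
Every rule below includes (S3) as a requirement. Write
$$\mathcal X_a=\langle x_a,P_{t-1}g\rangle+\langle x_a,(I-P_{t-1})g\rangle .$$
On a nomination, (S1) bounds the first term. The second is conditionally a centered Gaussian of variance at most $1+\eta$. If $\mathcal N$ is the total number of nominations, a union bound gives, for $\lambda>0$,
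$$\mathbb P(\text{some nominated arm has }\mathcal X_a>\lambda+1)\le\mathbb E[\mathcal N]\,e^{-\lambda^2/(2+2\eta)}+r^{-\omega(1)}.$$
Thus (3) follows if w.o.p. every pulled arm is nominated and $\mathcal N\le r^{\gamma+o(1)}$. The exceptional event is negligible in $\mathbb E[\mathcal N]$, since $\mathcal N$ is always polynomially bounded.

**Step 3: A bound for both cores.** Let $\tau_j(i)$ be the time of the $\ell$-th pull whose $j$-th coordinate is $i$, or $\infty$ if there is none. Put
$$T_a=\max_j\tau_j(a_j),\qquad H_j=\{i:\tau_j(i)\le n\}.$$
Then $|H_j|\le M:=\min(p,n/\ell)=r^{\mu+o(1)}$.

Suppose $\mathcal E$ holds, $a$ has not been pulled before time $t$, and $\tau_j(a_j)\ge t$. We claim that (S3) holds for $o=(j,a_j)$. There are at most $\ell-1$ distinct earlier arms with this $j$-th coordinate. Let $G$ be the Gram matrix of their features, and let $c$ list the inner products of those features with $x_a$. Lemma S1(3) gives $\|x_a\|^2\le1+\eta$, $\|c\|\le\eta$ and $G\succeq(1-\eta)I$. Hence
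$$\|P_{t-1}x_a\|^2=c^\top G^{-1}c\le\eta^2/(1-\eta)\le\eta. \tag{S4}$$

Let observer $(j,a_j)$ nominate, at time $t$, an arm $a$ not pulled before $t$ in either of two cases:

- **(N1)** $A_t=a$ and $\tau_j(a_j)\ge t$.
- **(N2)** $\tau_j(a_j)=T_a=t$.

These conditions depend only on $A_1,\dots,A_t$, so they have the required measurability. On $\mathcal E$, an arm first pulled at time $t_1$ is nominated by (N1) if $T_a\ge t_1$, and by (N2) otherwise. Also,
$$\mathcal N\le\min(2dp^d,\ dn+dM^d)=r^{\gamma_D+o(1)}.$$
This proves Theorem 2(a). It also proves Theorem 1(a) for $\alpha\ge d$, where $\gamma_G=\gamma_D$.

**Step 4: Passing arms to the core observer.** Now let the core be Gaussian and $\alpha<d$. Fix $o=(j,i)$ with $\tau_j(i)=t$, and order Kronecker products with mode $j$ first. Let $W$ be the span of the following vectors:

- $\phi_a$, for each arm $a$ pulled by time $t$ with $a_j\ne i$;
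- $x\otimes\phi_{a_{-j}}$ for all $x\in\mathbb R^r$, for each arm $a$ pulled by time $t$ with $a_j=i$.

Then $W$ contains the range of $P_t^0$, and $\dim W\le n+r\ell$. It is determined by $A_1,\dots,A_t$ and rows other than $u_j(i)$, so it is $\mathcal F^o_{t-1}$-measurable. With $P_W$ the projection onto $W$, put
$$Q_o=\frac1r\sum_{v=1}^r(e_v\otimes I)^\top P_W(e_v\otimes I),\qquad K_b=(I\otimes\phi_b)^\top P_W(I\otimes\phi_b).$$
These matrices satisfy
$$\operatorname{tr}Q_o\le n/r+\ell,\qquad\operatorname{tr}K_b=r\,\phi_b^\top Q_o\phi_b,\qquad\|K_b\|\le\|\phi_b\|^2 .$$

For an arm with $a_j=i$ and $a_{-j}=b$, we have $\|P_t^0\phi_a\|\le\|P_W\phi_a\|=r^{-1/2}\|K_b^{1/2}g^o\|$. Given $\mathcal F_{t-1}^o$, (F1) shows that
$$\|K_b^{1/2}(I-P^o_{t-1})g^o\|\le\sqrt{\operatorname{tr}K_b}+\sqrt{\ell\|K_b\|}$$
except with probability $e^{-\ell/2}$. Since $P^o_{t-1}$ has rank below $\ell$, (S2) bounds the remaining part of $g^o$. Therefore, w.o.p. for all such $o,t,a$,
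$$\|P_t^0\phi_a\|\le\big(\phi_b^\top Q_o\phi_b\big)^{1/2}+3\sqrt{2\ell/r}. \tag{S5}$$
The last term is $o(\sqrt\eta)$. Keep (N1), and replace (N2) by two rules:

- **(N2′)** Observer $o=(j,a_j)$ nominates $a$ if (N2) holds and $\phi_{a_{-j}}^\top Q_o\phi_{a_{-j}}\ge\eta/4$.
- **(N3)** Observer $0$ nominates $a$ at time $t$ if $T_a<t$ and $\|P_{t-1}^0\phi_a\|^2\le\eta<\|P_t^0\phi_a\|^2$.

Consider an arm first pulled at time $t_1$, and assume $\mathcal E$ and (S5). If $T_a\ge t_1$, then (N1) applies. Otherwise put $t=T_a<t_1$. Either (N2′) applies at time $t$, or (S5) gives $\|P_t^0\phi_a\|^2\le\eta$. In the second case, $\|P^0_{t_1}\phi_a\|^2=\|\phi_a\|^2\ge1-\eta$, so (N3) applies at some time in $(t,t_1]$. Thus w.o.p. every pulled arm is nominated.

**Step 5: Counting.** Rule (N1) makes at most $dn$ nominations. The other rules nominate only arms in $\prod_jH_j$. Rule (N3) nominates each arm at most once, and Lemma S2 applies to it with $Q=P_n^0$ and $\Lambda=n$. For (N2′), apply the lemma to each of at most $dM$ observers, with $Q=Q_o$ and $\Lambda=n/r+\ell$.

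If $\alpha<2$, then $M\le r$ and $n/r\le\ell$. The two counts are at most $L^2n$ and $2dL^2M\ell\le2dL^2n$.

If $k\le\alpha<k+1$ with $k\ge2$, then $\mu\ge1$ and $\ell\le n/r$. The floors in Lemma S2 equal $k$ and $k-1$, respectively. Up to $r^{o(1)}$ factors, the two counts are at most
$$r^{\alpha+k(\mu-1)}\qquad\text{and}\qquad r^{\mu+(\alpha-1)+(k-1)(\mu-1)}.$$
Both exponents equal $\gamma_G$, and $\gamma_G\ge\alpha$. Step 2 completes the proof. ∎

### S.1.2 Proof of Theorem 1(b)

For all three policies, the exploration arms are chosen independently of $\mathcal X$, so their expected reward is zero. If all estimates on $\mathbb B$ are within $1$ of the truth w.h.p., the committed arm is within $2$ of the best arm of $\mathbb B$ w.h.p. By Lemma 1, it therefore suffices to check three things: this accuracy, an exploration cost of $o(n)$, and $|\mathbb B|=r^{\gamma-O(\varepsilon)}$. For `direct search` they are immediate from the Gaussian tail bound.

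For either core, define $B_j$ as in Section 3.3. Let $\omega_j(i)\in\mathbb R^{r+s}$ stack $\sqrt r\,u_j(i)$ and the noise in the signature, using fresh noise if no signature was recorded. For $i>q$, these are independent standard Gaussian vectors, independent of $\mathcal S$ and the rows indexed by $[q]$. By (1),
$$z_j(i)=r^{-1/2}[B_j,\ \rho I]\,\omega_j(i). \tag{S6}$$

**Lemma S3.** *Let $\varepsilon$ be small enough.*

1. *If $Z_1,\dots,Z_{d-1}$ are independent $q'\times r$ standard Gaussian matrices with $q\le q'\le p$, then $\mathbb E\|\bigodot_l(Z_l^\top Z_l/q')-I\|\le r^{-\varepsilon+o(1)}$.*
2. *For either core, w.h.p. $\|B_j^\top B_j-I\|\le r^{-\varepsilon/2}$ for all $j$.*

For matrices $D=(D_1,\dots,D_d)$ of size $r\times(r+s)$, put
$$\mathcal T_D=r^{-d/2}\,\mathcal S\times_1D_1^\top\cdots\times_dD_d^\top,\qquad f_D(a)=\langle\mathcal T_D,\omega_1(a_1)\circ\cdots\circ\omega_d(a_d)\rangle .$$
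The choice $D_j^*=[I,0]$ gives $f_{D^*}(a)=\mathcal X_a$. Suppose $D$ and $\mathcal S$ are independent of the vectors $\omega_j(a_j)$. Conditionally on $D$ and $\mathcal S$, the error $f_D(a)-\mathcal X_a$ is a Gaussian polynomial of degree $d$ with second moment $\|\mathcal T_D-\mathcal T_{D^*}\|_F^2$. By (F2), w.o.p.
$$|f_D(a)-\mathcal X_a|\le r^{o(1)}\|\mathcal T_D-\mathcal T_{D^*}\|_F. \tag{S7}$$
Moreover, $\|\mathcal S\|_F\le2r^{d/2}$ w.o.p. Replacing one mode at a time then gives
$$\max_j\|D_j-D_j^*\|=O(r^{-\varepsilon/2})\ \Longrightarrow\ \|\mathcal T_D-\mathcal T_{D^*}\|_F=O(r^{-\varepsilon/2}). \tag{S8}$$

Now consider Algorithm 1. Since $\alpha>k$ and $\mu>1$, its index sets exist for small $\varepsilon$. It explores for
$$k(s+m)s+s^k|\mathbb L|\le r^{\alpha-\varepsilon+o(1)}$$
rounds, and $|\mathbb B|=r^{\gamma_G-O(\varepsilon)}$.

For $j\le k$, let $R_j$ and $Z_j$ have rows $\rho u_j(l)^\top$ and $\rho z_j(l)^\top$, $l\in\Omega$. The entries of $R_j$ are independent $N(0,1/s)$. The matrix $Z_j-R_jB_j^\top$ is $\rho s^{-1/2}$ times an $s\times s$ standard Gaussian matrix. By (F1), w.o.p.
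$$\|R_j^\top R_j-I\|=O(\rho),\qquad\|Z_j-R_jB_j^\top\|\le3\rho .$$

The mode-$j$ weight vector in (2) is $\rho Z_jz_j(i_j)$. By multilinearity and (S6), replacing each $y(l,b)$ by $\mathcal X_{(l,b)}$ in (2) yields $f_D(a)$, where
$$D_j=R_j^\top Z_j[B_j,\ \rho I]\quad(j\le k),\qquad D_j=D_j^*\quad(j>k).$$
This $D$ is independent of the $\omega_j(i)$ with $i\in F$. By Lemma S3(2), it satisfies the hypothesis of (S8) w.h.p. So (S7) bounds $|f_D(a)-\mathcal X_a|$ by $r^{-\varepsilon/2+o(1)}$ throughout $\mathbb B$.

It remains to bound the contribution to (2) of the noise in $y(l,b)$. Given the $B_j$ and $Z_j$, this is a Gaussian polynomial of degree $k+1$ with second moment
$$\rho^{2k}\prod_{j\le k}\mathbb E\|Z_jz_j(i_j)\|^2=O(\rho^{2k}),$$
because $\|Z_j\|=O(1)$ and $\mathbb E\|z_j(i)\|^2=\|B_j\|_F^2/r+1=O(1)$. By (F2), it is also $o(1)$ throughout $\mathbb B$, w.h.p. ∎

### S.1.3 Proof of Theorem 2(b)

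Only Algorithm 2 remains. It explores for $2dms+n_1=o(n)$ rounds, and $|\mathbb B|=m^d=r^{\gamma_D-O(\varepsilon)}$. Since $\alpha>d/(d-1)$ and $\beta>1$, for small $\varepsilon$ we have
$$m\ge qr^{3\varepsilon},\qquad n_1\ge qr^{1+7\varepsilon},\qquad\log(\text{number of candidates})=qr^{1+o(1)}. \tag{S9}$$

Condition on the rows indexed by $[q]$. We may assume that Lemma S3(2) holds and that their scaled coordinates lie in $[-\log r,\log r]$. By (S6), $\mathcal X_a^\theta=f_{D^\theta}(a)$, where $D_j^\theta=(B_j^\theta)^\top[B_j,\rho I]$ is now deterministic.

**Step 1: A good admissible candidate.** Let $\theta_0$ be the truth rounded toward zero. Each entry of $B_j$ is $s^{-1/2}$ times a product of $d-1$ scaled coordinates, so $\|B_j^{\theta_0}-B_j\|_F\le1/r$. Thus $\|B_j^{\theta_0}\|\le2$ and (S8) applies. By (S7), w.o.p.
$$\max_{a\in F^d}|\mathcal X_a^{\theta_0}-\mathcal X_a|\le r^{-\varepsilon/2+o(1)}.$$

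The vectors $\sqrt r\,\hat u_j^{\theta_0}(i)$ are independent centered Gaussians with covariance at most $2I$. Their coordinates, and the entries of $\mathcal X$, are at most $r^{o(1)}$ in absolute value w.o.p. This gives every admissibility condition except the bound on $\Gamma_d^{\theta_0}$.

The quantity $\|\Gamma_d^{\theta_0}\|$ is the squared norm of the columnwise Kronecker product of the $d-1$ matrices with rows $\sqrt{r/m}\,\hat u_j^{\theta_0}(i)^\top$. It is therefore convex in each of these matrices. By Jensen's inequality, adding independent Gaussians to raise each covariance to $2I$ can only increase its expectation. Lemma S3(1) then gives $\mathbb E\|\Gamma_d^{\theta_0}\|\le2^d$, so $\theta_0$ is admissible w.h.p.

The same argument applies to the matrices $\Gamma_j^*$ formed from the true rows. Hence w.h.p. $\|\Gamma_j^*\|\le r^\varepsilon$ for all $j$.

**Step 2: Error on $F^d$.** Put $\mathcal L(\theta)=m^{-d}\sum_{a\in F^d}(\mathcal X_a^\theta-\mathcal X_a)^2$. For this step, condition on all factors and signatures, with $\|\mathcal X\|_\infty\le r^\varepsilon$. This fixes the admissible set.

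For admissible $\theta$, the training terms $(y_t-\mathcal X_{A_t}^\theta)^2-\xi_t^2$ are independent, have mean $\mathcal L(\theta)$, and have sub-Gaussian norm $O(r^{2\varepsilon})$. Their average deviates by more than $r^{-\varepsilon}$ with probability at most $2\exp(-cn_1r^{-6\varepsilon})$. By (S9), this allows a union bound over candidates. Hence w.h.p.
$$\mathcal L(\hat\theta)\le\mathcal L(\theta_0)+2r^{-\varepsilon}\le r^{-\varepsilon+o(1)}. \tag{S10}$$

**Step 3: Error on fresh indices.** Let $G_j$ have rows $\omega_j(i)^\top/\sqrt m$ for $i\in F$. For a fixed candidate $\theta$, put
$$\Delta_0=\mathcal T_{D^\theta}-\mathcal T_{D^*},\qquad\Delta_j=\Delta_{j-1}\times_jG_j ,$$
so that $\|\Delta_d\|_F^2=\mathcal L(\theta)$.

Since the core is diagonal, $\mathcal T_D=r^{-1/2}\sum_vD_1^\top e_v\circ\cdots\circ D_d^\top e_v$. The mode-$j$ matricization of $\mathcal T_{D^\theta}\times_1G_1\cdots\times_{j-1}G_{j-1}$ therefore has the form $r^{-1/2}(D_j^\theta)^\top Y^\top$, with
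$$Y^\top Y=\bigodot_{l<j}\Sigma_l^\theta\ \odot\ \bigodot_{l>j}D_l^\theta(D_l^\theta)^\top .$$
If $\theta$ is admissible, then $\|D_l^\theta\|\le4$, and the Schur product theorem gives $Y^\top Y\preceq16^d\,\Gamma_j^\theta$. The same holds for $D^*$ with $\Gamma_j^*$. On the event of Step 1, every admissible $\theta$ thus satisfies, for a constant $C$ and all $j$,
$$\|\mathcal M_j(\Delta_{j-1})\|\le Cr^{(\varepsilon-1)/2}. \tag{S11}$$

For fixed $\theta$ and $j$, inequality (S11) depends only on $G_1,\dots,G_{j-1}$. Condition on these matrices and suppose that it holds. As a function of the standard Gaussian matrix $\sqrt m\,G_j$, the norm $\|\Delta_j\|_F$ is Lipschitz with constant $\kappa=Cr^{(\varepsilon-1)/2}m^{-1/2}$. Its second moment is $\|\Delta_{j-1}\|_F^2$. By (F1), its mean is at least $\|\Delta_{j-1}\|_F-\kappa$, and
$$\mathbb P\Big(\text{(S11) holds and }\|\Delta_j\|_F<\|\Delta_{j-1}\|_F-r^{-\varepsilon/2}\Big)\le\exp(-cmr^{1-2\varepsilon}).$$
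By (S9), we may take a union bound over all $\theta$ and $j$. Together with (S10), this gives w.h.p.
$$\|\mathcal T_{D^{\hat\theta}}-\mathcal T_{D^*}\|_F\le\mathcal L(\hat\theta)^{1/2}+dr^{-\varepsilon/2}\le r^{-\varepsilon/2+o(1)}.$$
Finally, $\hat\theta$ is independent of the $\omega_j(i)$ with $i\in F'$. So (S7) gives error $o(1)$ on all of $(F')^d$ w.h.p. ∎

### S.1.4 Proof of Theorem 3

Include the contexts in the seed, and use the notation of Section S.1.1. A given first coordinate appears at least $\ell$ times with probability at most $(en/(p\ell))^\ell$. Since $\alpha<\beta+1$, w.o.p. $\tau_1(i)=\infty$ for every $i$.

Fix $t$. Its context has appeared before with probability at most $n/p^2\le r^{-c}$, because $\alpha<2\beta$. On the event that the first coordinate of $A_t$ is $i$, put $o=(1,i)$ and
$$\nu_t=\mathbb E[\mathcal X_{A_t}\mid\mathcal F^o_{t-1}]=\langle x^o_{A_t},P^o_{t-1}g^o\rangle .$$
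That event belongs to $\mathcal F_0^o$. Summing over $i$ gives $\mathbb E\mathcal X_{A_t}=\mathbb E\nu_t$ and $\mathbb E\nu_t^2\le\mathbb E\|\mathcal X\|_\infty^2\le r^{o(1)}$. By (S4) and (S1), $\nu_t\le1/\log r$ w.h.p., uniformly in $t$. Cauchy–Schwarz now gives $\mathbb E\mathcal X_{A_t}\le2/\log r$. ∎

## S.2 Proofs of Lemmas

**Proof of Lemma S1.** For part 2, let $|H|=f$ and apply (F1) with $x=\frac12\sqrt f\log r$. Except with probability $2e^{-f\log^2r/8}$,
$$\Big\|\sum_{i\in H}u_j(i)u_j(i)^\top\Big\|\le\Big(1+\sqrt{f/r}\,\big(1+\tfrac12\log r\big)\Big)^2\le\max(1,f/r)\log^2r .$$
Take a union bound over the at most $p^f$ sets of each size.

Put $\kappa=2\sqrt{\ell/r}\log r=o(\eta)$. By (F1), a matrix with $r$ rows, at most $\ell$ columns and independent $N(0,1/r)$ entries has all singular values in $[1-\kappa,1+\kappa]$, except with probability $2e^{-\ell\log^2r/2}$. This allows a union bound over $p^{d\ell}$ choices. Applying it to every set of at most $\ell$ rows of each $U_j$ gives part 1.

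It also shows that any $\ell$ or fewer distinct vectors $\phi_b$, $b\in[p]^{d-1}$, form a matrix with singular values $1+O(\kappa)$. Indeed, they are columns of a Kronecker product of such matrices, as in Duarte and Baraniuk (2012). For the Gaussian core, condition on the factors. The restriction of $r^{-1/2}\mathcal M_j(\mathcal S)$ to the span of these vectors is again a Gaussian matrix of the above type. A second union bound gives part 3.

For the diagonal core, $\sqrt r\,\psi_j(b)_v=\prod_{l\ne j}\sqrt r\,u_l(b_l)_v$. Replace each standard Gaussian $g$ in this product by $g\mathbf 1\{|g|\le\log r\}$, rescaled to variance one. W.o.p. this multiplies the whole array by $1+r^{-\omega(1)}$. The new array has $r$ independent, identically distributed, isotropic rows indexed by $v$, and its entries are bounded by $(2\log r)^{d-1}$. Fact (F3) with accuracy $\eta/2$ gives part 3. ∎

**Proof of Lemma S2.** Let $\mathbb A$ be the set being counted, assumed nonempty. View its tuples as the leaves of their prefix tree. We make the tree regular by the standard dyadic pruning, working from the deepest internal level to the root.

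At each level, group the nodes by $h=\lfloor\log_2(\text{number of children})\rfloor$. Keep the group with the most leaves, trim each of its nodes to $2^h$ children, and delete nodes left without leaves. The deeper levels are already regular, so each level loses a factor of at most $2+2\log_2p$. We obtain a tree with branching numbers $f_j$, $j\in J$, such that
$$f_j\le M,\qquad|\mathbb A|\le L\prod_jf_j .$$

Let $\Sigma$ be the average of $\phi_b\phi_b^\top$ over its leaves. If $0\preceq\Sigma_i\preceq cI$ for all $i\in H$, then Lemma S1(2) gives
$$\frac1{|H|}\sum_{i\in H}u_j(i)u_j(i)^\top\otimes\Sigma_i\preceq\frac{c\log^2r}{\min(|H|,r)}\,I .$$
Induction up the tree yields $\|\Sigma\|\le(\log r)^{2d}/\prod_j\min(f_j,r)$. Since $\eta/4\le\operatorname{tr}(Q\Sigma)\le\Lambda\|\Sigma\|$, we get
$$\prod_j\min(f_j,r)\le L\Lambda .$$
Hence at most $\lfloor\log_r(L\Lambda)\rfloor$ of the $f_j$ exceed $r$, each by a factor of at most $M/r$. The claimed bound follows. ∎

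**Proof of Lemma S3.** The matrix in part 1 is the Gram matrix of the independent vectors $c_v=\bigotimes_l(Z_le_v/\sqrt{q'})$. Their norms are independent of their directions $\hat c_v$, and $\mathbb E\hat c_v\hat c_v^\top=I/q'^{\,d-1}$.

Two independent uniform unit vectors in $\mathbb R^{q'}$ have inner product at most $\log r/\sqrt{q'}$ in absolute value w.o.p. Thus
$$\mathbb E\max_v\sum_{v'\ne v}\langle\hat c_v,\hat c_{v'}\rangle^2\le r^{1+o(1)}/s\le r^{-2\varepsilon+o(1)}.$$
By (F4), the Gram matrix of the directions is within $r^{-\varepsilon+o(1)}$ of $I$ in expectation. Each $\|c_v\|^2-1$ is a Gaussian polynomial with second moment $O(1/q')$. So (F2) gives $\mathbb E\max_v|\|c_v\|^2-1|\le r^{-\varepsilon}$ for small $\varepsilon$. Restoring the norms proves part 1.

For the diagonal core, part 2 follows from part 1 with $q'=q$ and Markov's inequality.

For the Gaussian core, $B_j=s^{-1/2}\Phi\,\mathcal M_j(\mathcal S)^\top$, where $\Phi$ is the Kronecker product of the first $q$ rows of the $U_l$, $l\ne j$. By (F1), w.o.p. $\Phi$ has singular values $1+O(\sqrt{q/r})$. Given the factors, $B_j$ is distributed as $s^{-1/2}(\Phi\Phi^\top)^{1/2}Z$, with $Z$ an $s\times r$ standard Gaussian matrix. By (F1) again, its singular values are $1+O(\sqrt{q/r}+\rho)=1+O(r^{-\varepsilon})$ w.o.p. The last equality uses $d\ge3$ and small $\varepsilon$. ∎

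**Proof of Lemma 1.** Condition on $\mathcal S,U_2,\dots,U_d$, and assume Lemma S1(3) for $j=1$. By (1), the entries of $\mathcal X$ are then jointly Gaussian and centered. Their variances are at most $1+\eta$, and $\mathbb E(\mathcal X_a-\mathcal X_{a'})^2\ge2(1-\eta)$ for $a\ne a'$.

The expected maximum over $\mathbb B$ is therefore at most $\sqrt{2(1+\eta)\log|\mathbb B|}$. By the Sudakov–Fernique inequality, it is at least the expected maximum of $|\mathbb B|$ independent $N(0,1-\eta)$ variables. Both bounds equal $(1+o(1))\sqrt{2\gamma\log r}$. ∎

## S.3 Auxiliary Results

**(F1) Gaussian concentration** (Boucheron et al., 2013, Theorems 3.20 and 5.6; Vershynin, 2012, Corollary 5.35). A $\kappa$-Lipschitz function of a standard Gaussian vector has variance at most $\kappa^2$. It deviates from its mean by more than $\kappa x$ in a given direction with probability at most $e^{-x^2/2}$. For $N_1\ge N_2$, the singular values of an $N_1\times N_2$ standard Gaussian matrix lie within $\sqrt{N_2}+x$ of $\sqrt{N_1}$, except with probability $2e^{-x^2/2}$.

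**(F2) Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $f$ of degree at most $k$ in independent Gaussians satisfies $\|f\|_{L^h}\le(h-1)^{k/2}\|f\|_{L^2}$ for $h\ge2$. Take $h=\log^2r$ with $k$ fixed. Then $|f|\le e(\log r)^k\|f\|_{L^2}$ w.o.p., and polynomially many such polynomials satisfy $\mathbb E\max_if_i^2\le r^{o(1)}\max_i\mathbb Ef_i^2$.

**(F3) Restricted isometry** (Foucart and Rauhut, 2013, Theorem 12.31). Let an $r\times N_1$ matrix $A$ have independent, identically distributed rows with identity second-moment matrix and entries bounded by $K$. Let $0<\delta<1$ and $r\ge CK^2\delta^{-2}\ell\log^4N_1$. Then, except with probability $N_1^{-\log^3N_1}$, every $\ell$ columns of $A/\sqrt r$ have Gram matrix within $\delta$ of the identity.

**(F4) Independent columns** (Vershynin, 2012, Theorem 5.62). Let $c_1,\dots,c_r\in\mathbb R^{N_1}$, with $N_1\ge r$, be independent unit vectors satisfying $\mathbb Ec_vc_v^\top=I/N_1$. Their Gram matrix $G$ satisfies
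$$\mathbb E\|G-I\|\le C\Big(\log r\cdot\mathbb E\max_v\sum_{v'\ne v}\langle c_v,c_{v'}\rangle^2\Big)^{1/2}.$$
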